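# HEARING THE DEPTH: ALL POSSIBLE HESSIAN SPECTRA OF DEEP RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In two-layer networks with scalar input, the eigenvalues of the loss Hessian are known to come in pairs. We find the law that replaces this pairing at arbitrary depth, and prove that it is the only one. For a ReLU network with $L$ layers, the negative part of the Hessian can be cut into $L-1$ positive semidefinite pieces which, after rotation, fit together under the positive part. This holds for all widths, weights, data and convex losses. Conversely, every spectrum obeying the law is approximated arbitrarily well by Hessian spectra of depth-$L$ networks. No special weights are needed: one wide, tapered network at a standard random initialization approximates all such spectra with up to almost width-many positive eigenvalues, at exact critical points, when only the dataset is varied. As consequences, we obtain spectral certificates of depth and an optimal closed-form bound on negative outliers. A single softmax attention layer, by contrast, attains every spectrum.

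## 1 INTRODUCTION

**Motivation.** What must the Hessian spectrum of a neural network look like? The paper *Cracking the Hessian* (2026), cited below as CH, answers this exactly for two-layer networks with scalar input and output. In the linear case, the bulk eigenvalues form pairs with sum zero, and two outliers form a pair whose sum is the trace. With ReLU, the pattern appears once per activation cell. CH then asks, through experiments, how much of this pairing survives in larger networks. We address the underlying inverse problem: *which lists of numbers are Hessian spectra of depth-$L$ networks?* Its solution identifies every constraint that holds regardless of data, width and stage of training.

**Challenges in Characterizing the Spectrum.** Solving the characteristic polynomial is out of reach, so the constraints must be found by other means. It is harder still to show that none has been missed. A network Hessian is far from an arbitrary block matrix. Apart from the Gauss–Newton term, adjacent layers interact only through shared neurons. Each rescaling symmetry ties several blocks together, and every sample affects all layers at once.

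**Contributions.** We:

**(1).** Prove a pairing law for the full Hessian of ReLU networks of any depth (Section 3.1).

**(2).** Prove that the law is complete, and that its whole range is approached at fixed, typical weights by changing only the data (Section 3.2). This is our main result.

**(3).** Show that softmax attention obeys no such law (Section 3.3).

**(4).** Derive explicit inequalities, including an optimal bound on negative outliers (Section 4).

## 2 RELATED WORK

**Exact Results on the Hessian.** Measurements show a bulk near zero and a few outliers (Sagun et al., 2017). Exact explanations concern particular models or points. Besides CH, they include rank bounds (S. P. Singh et al., 2021), Gauss–Newton spectra of balanced linear networks (J. Singh et al., 2026), and spectra at or near symmetric configurations (Arjevani & Field, 2020; Arjevani, 2026). Botev et al. (2017) observed that the layerwise diagonal blocks of a ReLU Hessian are positive semidefinite. Our pairing law starts from this fact.

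**Prior Work and Limitations.** Eigenvalue inequalities for matrices with zero diagonal blocks are classical in graph colouring (Hoffman, 1970; Wocjan & Elphick, 2013; Elphick et al., 2025). Block eigenvalue problems are closely tied to Horn's problem (Fulton, 2000; Fomin et al., 2005). Our auxiliary Proposition A.1 belongs to this circle of ideas, and its proof adapts operator scaling (Gurvits, 2004; Franks, 2018). These results do not say which matrices a network can produce.

On the network side, Czarnecki et al. (2019) prescribe low-dimensional slices of the loss, which does not control the full spectrum. Ding et al. (2022) choose labels to create local minima. We also choose labels, and we use the path expansion and activation space of Stock & Gribonval (2023). To our knowledge, the set of Hessian spectra of deep ReLU networks has not been determined before.

## 3 THE SET OF HESSIAN SPECTRA

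**Setup.** Let $L\ge2$ and
$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad W_l\in\mathbb R^{m_l\times m_{l-1}},$$
where $\sigma$ is the ReLU. An input is *regular* if none of its hidden pre-activations is zero. We consider $\ell(\theta)=\frac1n\sum_s\ell_s(f_\theta(x_s))$ with regular inputs and convex $C^2$ functions $\ell_s$, and write $\mathbf H=\nabla^2\ell(\theta)$. The mean-squared error (MSE) has $\ell_s(f)=\frac12\|f-y_s\|^2$.

We record a spectrum as $(\alpha,\beta)$. Here $\alpha_1\ge\alpha_2\ge\cdots$ are the positive eigenvalues and $\beta_1\ge\beta_2\ge\cdots$ are the absolute values of the negative ones. Both lists are padded with zeros when needed, and spectra are compared in the $\ell^1$ norm $\|\cdot\|_1$.

### 3.1 THE PAIRING LAW

**Definition 3.1.** A spectrum $(\alpha,\beta)$ is *$L$-admissible* if there are real matrices $N_1,\dots,N_{L-1}$ with
$$\sum_{j=1}^{L-1}N_j^\top N_j=\operatorname{diag}\beta,\qquad \sum_{j=1}^{L-1}N_jN_j^\top\preceq\operatorname{diag}\alpha. \tag{1}$$

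Padding does not affect this condition, since the added rows and columns of $N_j$ must vanish.

> **Theorem 3.1.** Every Hessian spectrum of a depth-$L$ ReLU network is $L$-admissible. The same holds for any model that is locally affine in each of $L$ groups partitioning its parameters.

The proof is in Appendix A.1. The second statement covers biases, convolutions, skip connections and leaky ReLUs.

**One Piece per Hidden Layer.** The matrices $N_j^\top N_j$ and $N_jN_j^\top$ have the same nonzero eigenvalues. So (1) cuts the negative curvature into $L-1$ pieces and pairs each with a congruent piece of positive curvature. With one hidden layer, this pairs individual eigenvalues (Section 4.1).

### 3.2 ONE NETWORK ATTAINS THEM ALL

For a regular input $x$, let $\gamma_l(x)\in\{0,1\}^{m_l}$ indicate the active neurons of layer $l$, and put $\gamma(x)=\gamma_1(x)\otimes\cdots\otimes\gamma_{L-1}(x)$. We call $\theta$ *rich* if:

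- **(R1)** no entry of $W_2,\dots,W_L$ is zero;
- **(R2)** the tensors $\gamma(x)$ span $\mathbb R^{m_1}\otimes\cdots\otimes\mathbb R^{m_{L-1}}$;
- **(R3)** some regular $x_0$ with $f_\theta(x_0)\ne0$ activates exactly one first-layer neuron.

Let $\rho$ be the smallest norm of an incoming or outgoing weight vector of a hidden neuron. The *coherence* $\mu$ is the largest absolute entry of $W_2,\dots,W_L$, divided by $\rho$.

> **Theorem 3.2.** Fix rich weights $\theta$ and $k\le\min(m_0-m_1,m_2,\dots,m_L)$. Let $(\alpha,\beta)$ be any nonzero $L$-admissible spectrum with at most $k$ positive eigenvalues. There is a finite dataset of regular inputs for which the MSE satisfies $\nabla\ell(\theta)=0$ and
> $$\|\operatorname{spec}\mathbf H-(\alpha,\beta)\|_1\le 12L^2\sqrt k\,\mu\;\|(\alpha,\beta)\|_1 .$$

The error is summed over all eigenvalues, including those that should be zero. The proof, in Appendix A.2, combines residuals from different cells to isolate individual paths through the network. It then concentrates the curvature on a chain of subnetworks of the scalar two-layer type studied in CH.

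The hypotheses hold at a standard initialization (Appendix A.3).

> **Theorem 3.3.** Fix $L$, let $m_l=3^{L-l}m$, and draw the entries of $W_l$ independently from $\mathcal N(0,2/m_{l-1})$. With probability tending to one as $m\to\infty$, the weights are rich and $\mu=O_L(\sqrt{\log m/m})$. On this event, Theorem 3.2 applies simultaneously to all $k\le m$, with relative error $O_L(\sqrt{k\log m/m})$.

Together, these theorems solve the inverse problem.

> **Corollary 3.1.** A finite spectrum is a limit of Hessian spectra of depth-$L$ ReLU networks if and only if it is $L$-admissible. This remains true if only critical points of the MSE are allowed.

**There Is No Further Law.** Every inequality between $\ell^1$-continuous functions of the spectrum that holds for all depth-$L$ networks is a consequence of (1). Convolutions, skip connections and other convex losses add no new limiting spectra at a given number of layers. Moreover, knowing every weight of the network in Theorem 3.3 asymptotically excludes no admissible spectrum with $o(m/\log m)$ positive eigenvalues. An explanation of finer structure in this range, such as outlier counts, gaps or decay rates, must use the data.

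### 3.3 SELF-ATTENTION

Consider one attention head on tokens $x_t\in\mathbb R^d$, with parameters $w_Q,w_K,w_V\in\mathbb R^d$ and outputs
$$f_t=\sum_j\operatorname{softmax}_j\big(\langle w_Q,x_t\rangle\langle w_K,x_j\rangle\big)\,\langle w_V,x_j\rangle .$$
For $d=1$, this is the model of CH with key dimension one.

> **Theorem 3.4.** Fix $w_Q=0$ and $w_K=w_V=(1,\dots,1)$. For every $\lambda\in\mathbb R^d$, there are $d$ labelled sequences of length three for which the MSE has zero gradient and Hessian exactly $\operatorname{diag}(\lambda)\oplus0$.

The proof is in Appendix A.4.

**Comparison With ReLU Networks.** One softmax layer can have negative curvature with no positive curvature to match it. No ReLU network of any depth can do this. The softmax is responsible: without it, the layer is linear in each of three parameter groups, and its spectrum is $3$-admissible.

## 4 EXPLICIT CONSEQUENCES OF THE LAW

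Write $r=L-1$. The proofs for this section are in Appendix A.5.

### 4.1 PAIRED EIGENVALUES AND DEPTH

> **Corollary 4.1.** A spectrum is $2$-admissible if and only if $\beta_j\le\alpha_j$ for all $j$. Every $L$-admissible spectrum satisfies
> $$\beta_1+\dots+\beta_j\le\alpha_1+\dots+\alpha_{rj},\qquad \beta_{r(j-1)+1}\le r\alpha_j\qquad(j\ge1). \tag{2}$$

**What Remains of the Pairs.** In any two-layer network, each negative eigenvalue has its own positive partner of at least the same size. The pairs of CH, with sums $0$ and $\operatorname{tr}\mathbf H$, are an instance. By Corollary 3.1, nothing stronger holds uniformly over all dimensions.

**The Spectrum Certifies Depth.** The inequalities (2) are of Hoffman and Weyl type. They give a lower bound on depth from a few extreme eigenvalues. For example, $r$ eigenvalues equal to $1$ and one equal to $-r$ form an $L$-admissible spectrum, with $N_j=e_j$. By (2), no shallower network can approach it. Each additional layer therefore creates new spectra.

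### 4.2 A CLOSED FORM FOR NEGATIVE OUTLIERS

Suppose there are $a$ positive outliers, so that $\alpha_{a+1}$ is the edge of the bulk. How large can $b$ negative outliers be? For $r\ge2$, set $c_0=0$, $c_1=1$ and $c_{j+1}=rc_j-c_{j-1}$. Let $\lfloor x\rfloor_r$ be the largest number not exceeding $x$ in
$$\{c_j/c_{j+1}:j\ge0\}\ \cup\ \{t>0:t+1/t\le r\}\ \cup\ \{c_{j+1}/c_j:j\ge1\}.$$

> **Theorem 4.1.** For $L\ge3$ and all integers $a,b\ge1$, every Hessian of a depth-$L$ ReLU network satisfies
> $$\beta_b\le\lfloor a/b\rfloor_r\,\alpha_1+r\,\alpha_{a+1}.$$
> For no choice of $L,a,b$ can the coefficient of the sharpness $\alpha_1$ be lowered.

**The Optimal Coefficient Is a Staircase.** The trace alone suggests the coefficient $a/b$. At depth three, this is rounded down to $1$ or to a ratio of consecutive integers. At depth four, the upper steps are the Fibonacci ratios $3,\frac83,\frac{21}8,\dots$, which accumulate at the square of the golden ratio.

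## 5 CONCLUSION AND DISCUSSION

**Summary.** The pairing found in CH is the two-layer case of a law that holds at every depth. Up to closure, this law describes the Hessian spectra of ReLU networks completely, and its range is already visible at one random initialization.

**Limitations and Future Work.** The converse is approximate, and its datasets are designed, with large residuals. It describes what is possible and does not predict the spectrum on natural data. It also uses many outputs and an input wider than the first hidden layer. We have verified richness for tapered random networks only. Determining the attainable spectra for deep scalar-output networks, or for deep linear networks, is left open here.

## A PROOFS

For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_*$ is the nuclear norm, and $|M|=(M^\top M)^{1/2}$.

### A.1 THE PAIRING LAW

If the model is locally affine in a parameter group, the loss is locally convex in that group. Hence $\mathbf H$ has $L$ positive semidefinite (PSD) diagonal blocks. Theorem 3.1 is then the implication (i)⇒(ii) below.

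**Proposition A.1.** *For a spectrum $(\alpha,\beta)$ with $a$ positive and $b$ negative eigenvalues, the following are equivalent.*

*(i) It belongs to a symmetric $L\times L$ block matrix with PSD diagonal blocks.*

*(ii) It is $L$-admissible.*

*(iii) It belongs to a symmetric $L\times L$ block matrix $T$ with blocks of size $a$, with $T_{11}\succeq0$ and $T_{ll}=0$ for $l\ge2$.*

All three hold if $b=0$. All fail, by taking traces, if $a=0<b$. So assume $a,b\ge1$.

**Optimal factorizations.** For $M\in\mathbb R^{a\times b}$ and a PSD matrix $D\in\mathbb R^{a\times a}$, define
$$\varphi(M,D)=\min\{\|X\|^2+\|Y\|^2:\ X\in\mathbb R^{a\times a},\ Y\in\mathbb R^{b\times a},\ XY^\top=M,\ XX^\top\succeq D\}.$$
The constraints can be met with $X$ a large multiple of the identity, and the minimum is attained by compactness. Clearly $\varphi(M,D)\ge\operatorname{tr}D$. Also $\varphi(M,0)=2\|M\|_*$, attained by the singular value factorization with $XX^\top=|M^\top|$ and $YY^\top=|M|$.

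Every minimizer satisfies
$$X^\top X\succeq Y^\top Y,\quad\text{with equality if }D=0. \tag{3}$$
Indeed, let $R=I+tuu^\top$. The pair $(XR,YR^{-1})$ is feasible for $t\ge0$, and for all small $t$ if $D=0$. Its cost has derivative $2(\|Xu\|^2-\|Yu\|^2)$ at $t=0$.

**Scaling.** Let $g,h$ range over lower triangular matrices with positive diagonal, of sizes $a$ and $b$. Put
$$\chi(g,h)=2\sum_i\alpha_i\log g_{ii}+2\sum_i\beta_i\log h_{ii}.$$

**Lemma A.1.** *Suppose $D\succeq0$, $D+\sum_l|M_l^\top|=\operatorname{diag}\alpha$ and $\sum_l|M_l|=\operatorname{diag}\beta$. Then*
$$\operatorname{tr}(gDg^\top)+2\sum_l\|gM_lh^\top\|_*\ge\chi(g,h).$$

*Proof.* Write $g^\top g=e^{2P}$ and $h^\top h=e^{2Q}$ with $P,Q$ symmetric. Then $\|gMh^\top\|_*=\|e^PMe^Q\|_*$.

The function $t\mapsto\|e^{tP}Me^{tQ}\|_*$ is convex. This follows from the three-lines theorem applied to $z\mapsto\operatorname{tr}(Ue^{zP}Me^{zQ})$ for contractions $U$. With $X,Y$ the singular value factorization of $M$, the function is at most $\frac12(\|e^{tP}X\|^2+\|e^{tQ}Y\|^2)$, with equality at $t=0$. The two functions therefore share their tangent line at $0$, and convexity gives
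$$\|e^PMe^Q\|_*\ge\|M\|_*+\operatorname{tr}(P|M^\top|)+\operatorname{tr}(Q|M|).$$
Also $\operatorname{tr}(e^{2P}D)\ge2\operatorname{tr}(PD)$. So the left side of the lemma is at least $2\sum_i\alpha_iP_{ii}+2\sum_i\beta_iQ_{ii}$.

The leading $j\times j$ block of $e^{-2P}=g^{-1}g^{-\top}$ has determinant $\prod_{i\le j}g_{ii}^{-2}$. Apply Jensen's inequality $\log\langle u,e^{-2P}u\rangle\ge-2\langle u,Pu\rangle$ to an orthonormal eigenbasis of that block. This gives $\sum_{i\le j}\log g_{ii}\le\sum_{i\le j}P_{ii}$. Since $\alpha$ is nonnegative and nonincreasing, summation by parts yields $\sum_i\alpha_i\log g_{ii}\le\sum_i\alpha_iP_{ii}$. The same argument applies to $h$. ∎

For a configuration $(M_1,\dots,M_L;D)$, define
$$\Psi(g,h)=\varphi(gM_1h^\top,gDg^\top)+\sum_{l\ge2}\varphi(gM_lh^\top,0)-\chi(g,h).$$

**Lemma A.2.** *Suppose $\Psi$ is bounded below. Along a minimizing sequence, optimal factorizations $(X_l,Y_l)$ of its $L$ terms satisfy $\sum_lX_lX_l^\top\to\operatorname{diag}\alpha$ and $\sum_lY_lY_l^\top\to\operatorname{diag}\beta$. In particular, they have a convergent subsequence.*

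*Proof.* At a point $(g_0,h_0)$ within $\varepsilon$ of the infimum, let $S=\sum_lX_lX_l^\top$. The factorizations $(gX_l,Y_l)$ are feasible at $(gg_0,h_0)$, and $\chi$ is additive under multiplication. Hence, for every $g$,
$$\operatorname{tr}(gSg^\top)-\operatorname{tr}S-2\sum_i\alpha_i\log g_{ii}\ge-\varepsilon. \tag{4}$$

The matrix $S$ is invertible. Otherwise, take a null vector $u$ whose last nonzero entry is $u_i=1$. Replacing row $i$ of the identity by $tu^\top$ and letting $t\to\infty$ would violate (4).

Let $S=CC^\top$ be the Cholesky factorization. For $g=(\operatorname{diag}\alpha)^{1/2}C^{-1}$, inequality (4) reads
$$\sum_{i>j}C_{ij}^2+\sum_i\Big(C_{ii}^2-\alpha_i-\alpha_i\log\frac{C_{ii}^2}{\alpha_i}\Big)\le\varepsilon.$$
All summands are nonnegative, and they force $C\to(\operatorname{diag}\alpha)^{1/2}$ as $\varepsilon\to0$. The argument for the $Y_l$ is identical. ∎

*Proof of Proposition A.1.* The implication (iii)⇒(i) is immediate.

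**(i)⇒(ii).** Write the matrix as $X^\top X-Y^\top Y$, where $XX^\top=\operatorname{diag}\alpha$, $YY^\top=\operatorname{diag}\beta$ and $XY^\top=0$. Split the columns into blocks $X_l,Y_l$ and set $M_l=X_lY_l^\top$. Then $\sum_lM_l=0$.

The hypothesis $X_l^\top X_l\succeq Y_l^\top Y_l$ gives $M_lM_l^\top\preceq(X_lX_l^\top)^2$ and $M_l^\top M_l\succeq(Y_lY_l^\top)^2$. The square root is operator monotone, so
$$A:=\sum_l|M_l^\top|\preceq\operatorname{diag}\alpha,\qquad B:=\sum_l|M_l|\succeq\operatorname{diag}\beta.$$

Work in ordered eigenbases of $A$ and $B$, discard the kernel of $A$, and define $\chi$ using their eigenvalues. We have $\|gM_1h^\top\|_*\le\sum_{l\ge2}\|gM_lh^\top\|_*$. By Lemma A.1, $\Psi\ge0$ for the configuration $(0,2M_2,\dots,2M_L;0)$.

Lemma A.2 and (3) give limits $X'_l,Y'_l$ for $2\le l\le L$ with
$$X_l'^\top X'_l=Y_l'^\top Y'_l,\qquad\sum_lX'_lX_l'^\top=A,\qquad\sum_lY'_lY_l'^\top=B.$$
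The matrices $X'_lX_l'^\top$ and $Y'_lY_l'^\top$ have the same nonzero eigenvalues. They therefore equal $N_{l-1}N_{l-1}^\top$ and $N_{l-1}^\top N_{l-1}$ for some $N_{l-1}$. Return to the original bases and multiply each $N_j$ on the right by the contraction $B^{-1/2}(\operatorname{diag}\beta)^{1/2}$. This gives (1).

**(ii)⇒(iii).** Obtain $M_{j+1}$ from $N_j$ by squaring its singular values. Put $D=\operatorname{diag}\alpha-\sum_jN_jN_j^\top$ and $M_1=-\sum_{l\ge2}M_l$. Apply Lemma A.1 to $M_2,\dots,M_L$ and $D$. Since $\varphi(\cdot,gDg^\top)\ge\operatorname{tr}(gDg^\top)$, we get $\Psi\ge0$ for $(M_1,\dots,M_L;D)$.

Let $X=[X_1\cdots X_L]$ and $Y=[Y_1\cdots Y_L]$ be limits from Lemma A.2. Then $XX^\top=\operatorname{diag}\alpha$ and $YY^\top=\operatorname{diag}\beta$. Moreover $XY^\top=0$, because $\sum_lgM_lh^\top=0$ along the sequence. So $T=X^\top X-Y^\top Y$ has spectrum $(\alpha,\beta)$, and (3) gives the required diagonal blocks. ∎

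### A.2 REALIZATION AT FIXED WEIGHTS

*Proof of Theorem 3.2.* Put $\eta=2L\sqrt k\,\mu$, so the claimed relative error is $6L\eta$. We may assume $\eta\le1$, since otherwise one tiny, perfectly fitted sample suffices.

We construct a sum of terms $\frac12\|f(x)-y\|^2$. By homogeneity, multiplying all $n$ inputs and labels by $\sqrt n$ turns this sum into the MSE. For an edge $e$, we write $W_e$ for the variable weight and $w_e$ for its value at $\theta$.

**Step 1: Producing any path polynomial.** The *monomial* of a path is the product of its weights $W_e$. Let $\mathcal P$ be the span of the monomials of input–output paths.

For regular $x$ and $\delta\in\mathbb R^{m_L}$, the function $\langle\delta,f_W(x)\rangle$ agrees near $\theta$ with the element of $\mathcal P$ whose coefficient tensor is $x\otimes\gamma(x)\otimes\delta$. The pattern $\gamma(x)$ is constant on a neighbourhood of $x$, and that neighbourhood spans the input space. By (R2), these tensors span all coefficient tensors. So every $\Phi\in\mathcal P$ agrees near $\theta$ with a finite sum $\sum_s\langle\delta_s,f_W(x_s)\rangle$.

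For $\tau>0$, take inputs $\tau x_s$ and labels $f_\theta(\tau x_s)-\delta_s/\tau$. The Gauss–Newton term of these samples is $O(\tau^2)$. Their summed loss therefore has
$$\text{gradient }\ \nabla\Phi(\theta),\qquad\text{Hessian }\ \nabla^2\Phi(\theta)+O(\tau^2). \tag{5}$$

**Step 2: Placing the target in the network.** Since $\dim\ker W_1\ge k$, we can rotate the input coordinates so that the first $k$ coordinate vectors lie in $\ker W_1$. This is an orthogonal change of parameters, and it preserves richness and $\mu$.

Mark these $k$ inputs and the first-layer neuron $v$ from (R3). Among layers $2,\dots,L$, mark any $k$ neurons in each even layer and one neuron in each odd layer. Call an edge marked if both its ends are. Each weight matrix then has exactly $k$ marked edges.

Take $T$ from Proposition A.1(iii), pad its blocks to size $k$, and index block $l$ by the marked edges of $W_l$. The index pairs $(2,3),(4,5),\dots$ are disjoint. Using singular value decompositions, we may therefore conjugate $T$ by a block-diagonal orthogonal matrix so that $T_{l,l+1}$ is diagonal for every even $l<L$. Here the two edges through the same marked neuron of layer $l$ carry the same index.

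Write $e<e'$ if $e$ lies in an earlier layer than $e'$. Whenever $e<e'$ and $T_{ee'}\ne0$, some path, possibly empty, joins the head of $e$ to the tail of $e'$. For non-adjacent layers this follows from full connectivity. For adjacent layers, the two edges share a neuron by construction. Let $C_{ee'}$ be the monomial of such a path, divided by its value at $\theta$. That value is nonzero by (R1).

**Step 3: Isolating single weights.** Set $p_z=1$ for input neurons. For hidden neurons, define recursively
$$p_z=\frac{\sum_uw_{zu}W_{zu}\,p_u}{\sum_uw_{zu}^2},$$
where $u$ runs over the preceding layer. Then $p_z$ is a combination of monomials of paths from the inputs to $z$, and $p_z(\theta)=1$.

By induction, the derivative of $p_z$ at $\theta$ with respect to a weight $W_{z'u}$ in the layer of $z$ or an earlier one is
$$\pi(z')\,\frac{w_{z'u}}{\sum_{u'}w_{z'u'}^2},$$
where $\pi$ is a probability vector on the layer of $z'$. Each layer thus contributes at most $\rho^{-2}$ to $\|\nabla p_z(\theta)\|^2$, and $\|\nabla p_z(\theta)\|\le\sqrt L/\rho$.

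Define $q_z$ symmetrically, using outgoing weights and $q_z=1$ at the outputs. It is a combination of monomials of paths from $z$ to the outputs, with the same value and gradient bound.

For a marked edge $e$ from $u$ to $z$, put
$$A_e=W_ep_u-w_ep_z,\qquad B_e=W_eq_z-w_eq_u .$$
We use $A_e$ only outside the last layer and $B_e$ only outside the first. The polynomial $A_e$ combines paths from the inputs to $z$, and $B_e$ combines paths from $u$ to the outputs. Both vanish at $\theta$.

Let $\mathbf 1_e$ be the coordinate vector of $e$. At $\theta$ we have $\nabla A_e=\mathbf 1_e+w_e(\nabla p_u-\nabla p_z)$, and similarly for $B_e$. Marked first-layer edges have $w_e=0$, and all other marked edges have $|w_e|\le\mu\rho$. Hence
$$\|\nabla A_e(\theta)-\mathbf 1_e\|\le2\sqrt L\,\mu,\qquad\|\nabla B_e(\theta)-\mathbf 1_e\|\le2\sqrt L\,\mu. \tag{6}$$

**Step 4: The off-diagonal blocks.** Define
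$$\Phi=\sum_{e<e',\ T_{ee'}\neq0}T_{ee'}\,A_e\,C_{ee'}\,B_{e'} .$$
The paths in each product concatenate, so $\Phi\in\mathcal P$. Each product has two factors that vanish at $\theta$, so $\nabla\Phi(\theta)=0$.

Let $E,\mathcal A,\mathcal B$ have columns $\mathbf 1_e,\nabla A_e(\theta),\nabla B_e(\theta)$, indexed by the $kL$ marked edges. Fill the unused columns of $\mathcal A$ and $\mathcal B$ with $\mathbf 1_e$. Let $U$ be the strictly block-upper-triangular part of $T$. Then
$$\nabla^2\Phi(\theta)=\mathcal AU\mathcal B^\top+\mathcal BU^\top\mathcal A^\top .$$

The matrix $E$ is an isometry. By (6), $\mathcal A-E$ and $\mathcal B-E$ have operator norm at most $\eta$. The matrix $U$ is a sum of $L-1$ zero-padded submatrices of $T$, so $\|U\|_*\le(L-1)\|T\|_*$. Therefore
$$\|\nabla^2\Phi(\theta)-E(U+U^\top)E^\top\|_*\le2(2\eta+\eta^2)\|U\|_*\le6(L-1)\eta\|T\|_* . \tag{7}$$

**Step 5: The diagonal block.** Let $\xi$ lie in the span of the marked inputs. The pre-activations of $x=\xi+\tau x_0$ are $\tau$ times those of $x_0$. So $x$ is regular and has the same pattern as $x_0$.

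Let $\nu$ be the derivative of the output with respect to the activation of $v$ under this pattern. It is nonzero because $f_\theta(x_0)=(W_1x_0)_v\,\nu$. The derivative of $f(x)$ in a first-layer direction $\Delta$ is $(\Delta x)_v\,\nu$. All derivatives in later layers are $O(\tau)$.

Give $x$ the label $f_\theta(x)$. This sample contributes zero gradient. As $\tau\to0$, its Hessian tends to $\|\nu\|^2\xi\xi^\top$, supported on the marked first-layer edges. Since $T_{11}\succeq0$, at most $k$ such samples produce $T_{11}$ in the limit.

**Conclusion.** Combine these samples with those of Step 1 for $\Phi$. The gradient is exactly zero. By (5) and (7), for small $\tau$,
$$\|\mathbf H-ETE^\top\|_*\le6L\eta\|T\|_* .$$
The matrix $ETE^\top$ has spectrum $(\alpha,\beta)$, and $\|T\|_*=\|(\alpha,\beta)\|_1$. Lidskii's inequality for symmetric matrices, $\sum_i|\lambda_i(S)-\lambda_i(S')|\le\|S-S'\|_*$, finishes the proof. ∎

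### A.3 RANDOM WEIGHTS AND COMPLETENESS

*Proof of Theorem 3.3.* Almost surely, (R1) holds and $W_1$ is onto. By Gaussian and chi-squared tail bounds, with probability tending to one all entries are $O_L(\sqrt{\log m/m})$. On the same event, all incoming and outgoing squared norms of hidden neurons are $2+o(1)$ and $\frac23+o(1)$, respectively. This bounds $\mu$.

**(R2).** Wendel (1962) showed that $N$ independent standard Gaussian vectors in $\mathbb R^d$ lie in a common half-space through the origin with probability $\Pr[\operatorname{Bin}(N-1,\frac12)\le d-1]$. For $N=3d-1$, this is exponentially small in $d$. So, with probability tending to one, the columns of each $W_l$ positively span $\mathbb R^{m_l}$ even after any one column is deleted.

A positively spanning family represents $0$ with strictly positive coefficients, since it represents minus its own sum. It therefore represents every vector with strictly positive coefficients.

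Choose patterns $\gamma_1,\dots,\gamma_{L-1}$, each with at most one zero. Pick a vector $s_{L-1}$ that is positive where $\gamma_{L-1}$ is one and negative elsewhere. Given $s_l$ with $l\ge2$, solve $W_lh=s_l$ with $h\ge0$ having exactly the support of $\gamma_{l-1}$. Obtain $s_{l-1}$ from $h$ by replacing its zero entry, if any, with $-1$. Finally, solve $W_1x=s_1$.

This $x$ is regular and has the chosen patterns. Binary vectors with at most one zero span $\mathbb R^{m_l}$, so (R2) follows.

**(R3).** Solve $W_1x_0=(1,-1,\dots,-1)$. Given a nonzero activation vector in one layer, the pre-activations in the next are independent nondegenerate centred Gaussians. So $x_0$ is regular with nonzero output, with probability at least $1-L2^{-m}$. ∎

*Proof of Corollary 3.1.* Theorems 3.2 and 3.3 approximate every nonzero admissible spectrum at critical points, and zero is a limit of these.

Conversely, by Theorem 3.1 it suffices to show that admissibility passes to limits. Let admissible spectra $(\alpha^{(i)},\beta^{(i)})$ converge to a spectrum with $a$ positive and $b$ negative eigenvalues. Keep the first $a$ rows and $b$ columns of the matrices in (1). The deleted rows have total squared norm at most $\sum_{j>a}\alpha^{(i)}_j\to0$. The retained matrices are bounded, and any subsequential limit satisfies (1). ∎

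### A.4 SELF-ATTENTION

*Proof of Theorem 3.4.* Let $u=(2,-1,-1)$. Sequence $i$ has tokens $u_te_i$ and the same label $y_i$ at all three positions. Write $q,\kappa,v$ for the $i$-th coordinates of $w_Q,w_K,w_V$. The outputs on this sequence are $f_t=v\,\psi(u_tq\kappa)$, where
$$\psi(s)=\frac{\sum_ju_je^{su_j}}{\sum_je^{su_j}}=2s+s^2+O(s^3).$$
Using $\sum_tu_t=0$ and $\sum_tu_t^2=6$, its contribution to the MSE is
$$\frac1{6d}\sum_t(f_t-y_i)^2=\text{const}+\frac{(4v^2-2y_iv)\kappa^2}{d}\,q^2+O(q^3).$$
At $q=0$ and $\kappa=v=1$, the gradient vanishes. The only second derivative that can be nonzero is $\partial_q^2=(8-4y_i)/d$. Take $y_i=2-d\lambda_i/4$. ∎

### A.5 EXPLICIT INEQUALITIES

*Proof of Corollary 4.1.* By (1), the $j$-th eigenvalue of each $N_i^\top N_i$ is at most $\alpha_j$. Weyl's inequality for a sum of $r$ matrices gives the second part of (2). For $r=1$ it reads $\beta_j\le\alpha_j$, which is also sufficient: take $N_1=(\operatorname{diag}\beta)^{1/2}$.

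For the first part, let $\Pi$ project onto the span of the first $j$ columns of all the $N_i$. Its rank is at most $rj$, so
$$\beta_1+\dots+\beta_j\le\sum_i\|\Pi N_i\|^2\le\operatorname{tr}(\Pi\operatorname{diag}\alpha)\le\alpha_1+\dots+\alpha_{rj}.\qquad∎$$

*Proof of Theorem 4.1.* Let $t(a,b)$ be the largest $t$ for which there are $N_1,\dots,N_r\in\mathbb R^{a\times b}$ with
$$\sum_iN_i^\top N_i=tI_b,\qquad\sum_iN_iN_i^\top\preceq I_a. \tag{8}$$
Replacing the equality by $\succeq$ gives the same value, since we can multiply on the right by a contraction.

Restrict the matrices in (1) to their first $a$ rows and $b$ columns. The deleted rows of each $N_i$ form a matrix of squared operator norm at most $\alpha_{a+1}$. Hence $\beta_b-r\alpha_{a+1}\le t(a,b)\,\alpha_1$.

The spectrum with $a$ eigenvalues $1$ and $b$ eigenvalues $-t(a,b)$ is admissible. By Corollary 3.1, the coefficient $t(a,b)$ is therefore optimal for networks.

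It remains to prove $t(a,b)=\lfloor a/b\rfloor_r$. The argument is an elementary form of the reflection calculus for Kronecker quivers (Kac, 1980; see also Bryan et al., 2018).

**Tight pairs.** Taking traces gives $t(a,b)\le a/b$. Call $(a,b)$ *tight* if equality holds. In that case $\sum_iN_iN_i^\top=I$. Two operations preserve tightness:

- Transposing and rescaling gives $(b,a)$, when $a>0$.
- Completing the rows of $[N_1\cdots N_r]$ to an orthonormal basis, and keeping only the new rows, gives $(rb-a,b)$.

Starting from $(0,1)$, we find that $(c_j,c_{j+1})$ and $(c_{j+2},c_{j+1})$ are tight for all $j\ge0$.

**The case $a^2+b^2\le rab$.** We prove tightness by induction on $a+b$. By transposition, assume $a\ge b$. If $2a>rb$, then $0<rb-a<a$, and $(rb-a,b)$ satisfies the same inequality. It is tight by induction, and hence so is $(a,b)$.

Otherwise $1\le a/b\le r/2$. Cut $[0,a]$ into $a$ equal intervals, and also into $b$ equal intervals. The matrix of overlap lengths has row sums $1$ and column sums $a/b$. It has at most $2$ nonzero entries per row and at most $\lceil r/2\rceil+1\le r$ per column. By König's edge-colouring theorem, its support splits into $r$ matchings. Placing the square roots of the entries of the $i$-th matching in $N_i$ proves tightness.

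**The case $a^2+b^2>rab$.** The ratios $c_j/c_{j+1}$ increase to the smaller root of $t+1/t=r$, and their reciprocals decrease to the larger root. So, for some $j\ge0$,
$$\frac{c_j}{c_{j+1}}\le\frac ab<\frac{c_{j+1}}{c_{j+2}}\qquad\text{or}\qquad\frac{c_{j+2}}{c_{j+1}}\le\frac ab<\frac{c_{j+1}}{c_j},$$
where $c_1/c_0=\infty$. Write the lower endpoint, with the displayed numerator and denominator, as $t_0=a_0/b_0=\lfloor a/b\rfloor_r$.

Since $c_{j+1}^2-c_jc_{j+2}=1$, the vector $(a,b)$ is a nonnegative integer combination of the two endpoint pairs. Taking direct sums, with $(1,0)$ representing a zero row, gives $t(a,b)\ge t_0$.

For the reverse inequality, let $N_i$ satisfy (8), and let $E_i$ witness the tightness of $(a_0,b_0)$. Consider the linear system
$$PE_i=N_iQ\quad(1\le i\le r),\qquad P\in\mathbb R^{a\times a_0},\ Q\in\mathbb R^{b\times b_0}.$$
In both cases above, the recurrence gives $t_0+b/a>r$. So the number of unknowns, $aa_0+bb_0$, exceeds the number of equations, $rab_0$, and there is a nonzero solution. It satisfies
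$$t\|Q\|^2=\sum_i\|N_iQ\|^2=\sum_i\|PE_i\|^2=\|P\|^2,$$
which shows that $Q\neq0$. By Cauchy–Schwarz,
$$\|P\|^2=\sum_i\langle PE_i,N_iQ\rangle=\sum_i\langle N_i^\top P,QE_i^\top\rangle\le\|P\|\sqrt{t_0}\,\|Q\|.$$
Hence $t\|Q\|^2=\|P\|^2\le t_0\|Q\|^2$, and $t\le t_0$. ∎
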